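# Vector Gaussian Rate-Distortion with Variable Side Information Beyond Low Distortion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vector Gaussian source is described to two decoders whose jointly Gaussian side information need not be degraded. Unal and Wagner found the optimal rate under trace and scaled-identity constraints when both distortion levels are small. We prove a new lower bound and use it to remove or weaken this hypothesis. If the instance is bivariate, or is after a rotation a product of instances of dimension at most two, then Heegard–Berger coding with Gaussian auxiliary variables is optimal at all distortion levels. This holds for constraints on any unitarily invariant norms of the error covariances. In arbitrary dimension, the low-distortion hypothesis for trace constraints is needed at only one decoder. For other norms the same is true with a threshold three times smaller. Some restriction is necessary: in every dimension above two there are trace and scaled-identity instances in which time sharing beats every Gaussian choice of auxiliaries.

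## I. Introduction

In the Heegard–Berger problem [1], one message describes a source $\mathbf X$ to two decoders. Decoder $i$ has side information $\mathbf Y_i$, which the encoder does not see, and must meet a distortion level $D_i$. The model covers broadcasting to receivers with different prior knowledge. It also covers Wyner–Ziv coding when the encoder is unsure which of two observations the receiver holds.

Heegard and Berger gave an achievable rate and proved it optimal for degraded side information. Watanabe [3] proved it optimal, under componentwise or sum distortions, for a product of two sources that are degraded in opposite orders. Unal and Wagner [2] treated jointly Gaussian vectors with no such structure. They determined the optimal rate when the error covariance at Decoder $i$ must have trace at most $D_i$ [2, Thm. 4], and when it must be dominated by $D_iI$ [2, Thm. 3]. Both theorems assume

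$$D_1I\preceq K_{\mathbf X|\mathbf Y_1}\quad\text{and}\quad D_2I\preceq K_{\mathbf X|\mathbf Y_2}.\tag{1}$$

Related work includes linear-programming bounds for many decoders [4] and vector Gaussian successive refinement with degraded side information [5].

Condition (1) is severe. For a $k$-dimensional source under trace constraints, it forces a rate of at least $\frac k2\log k$. We study what happens without it. Let $R(\mathbf D)$ be the optimal rate, and let $R_G(\mathbf D)$ be the Heegard–Berger rate with jointly Gaussian auxiliaries. Each decoder may constrain any unitarily invariant norm of its error covariance, which includes both constraints above. We prove three results.

1. If the three covariance matrices $K_{\mathbf X}$, $K_{\mathbf X|\mathbf Y_1}$, $K_{\mathbf X|\mathbf Y_2}$ split into common orthogonal blocks of size at most two, then $R=R_G$ at all distortion levels (Theorem 2). This covers every bivariate source. It also covers a white source of any dimension that the decoders observe in white noise on two arbitrary subspaces.
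2. For arbitrary covariances and trace constraints, either half of (1) implies $R=R_G$, whatever the other distortion level is. For general norms, $3D_iI\preceq K_{\mathbf X|\mathbf Y_i}$ for one $i$ suffices, and so does (1) (Theorem 3).
3. For each $k\ge3$ there are trace instances and scaled-identity instances with $R<R_G$ (Theorem 4). Hence the block size in the first result cannot be raised.

The lower bounds of [2] cannot give the first result: we show that the strongest of them, the Minimax bound, is loose on a bivariate trace instance. Those bounds compare the decoders through one observation that is stronger than both, in the spirit of enhancement [3], [8]. We also compare them directly, by integrating along a segment that joins two incomparable observations.

Several ingredients are borrowed. The idea of viewing the information in the message as a submodular function of a hypothetical side information appears in [4]. We differentiate this function with the formula of Palomar and Verdú [6]. The monotonicity we need is a form of the variance-drop lemma of [2]; see also [7]. The integral along a segment is a continuous counterpart of the Csiszár sum identity as used in secure source coding [9]–[11], where only one receiver has a distortion constraint. What is new is a way to combine two such comparisons, one per decoder, and the proof that the combination is tight in the cases above.

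Section II formulates the problem and Section III proves the lower bound. Section IV states the optimality results. Section V describes the best Gaussian scheme and Section VI proves the converses. Section VII compares the bounds and confirms the conjecture posed in [2]. Two proofs are deferred to the appendices.

## II. Problem Definition

Let $(\mathbf X,\mathbf Y_1,\mathbf Y_2)$ be zero-mean and jointly Gaussian, with $\mathbf X\in\mathbb R^k$. We write $K_{\mathbf X|\mathbf Y}$ for the covariance of $\mathbf X-\mathbb E[\mathbf X|\mathbf Y]$. Assume that $C_i=K_{\mathbf X|\mathbf Y_i}$ is positive definite, and put $S_i=C_i^{-1}$ and $S_0=K_{\mathbf X}^{-1}$.

**Definition 1.** The *distortion measure* $\Gamma_i$ is a unitarily invariant matrix norm, normalized to equal one on rank-one orthogonal projections.

Such a norm is invariant under orthogonal conjugation. It satisfies $\lambda_{\max}(E)\le\Gamma_i(E)\le\Gamma_i(E')$ whenever $0\preceq E\preceq E'$. The trace norm gives the trace constraint, and the spectral norm gives the scaled-identity constraint.

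**Definition 2.** A *code* of length $n$ and rate $r$ maps $n$ i.i.d. source vectors $\mathbf X^n$ to a message $J$ with at most $e^{nr}$ values. Decoder $i$ forms $\hat{\mathbf X}_i^n$ from $(J,\mathbf Y_i^n)$. Its *error matrix* is

$$\tilde E_i=\frac1n\sum_{t=1}^n\mathbb E\big[(\mathbf X_t-\hat{\mathbf X}_{it})(\mathbf X_t-\hat{\mathbf X}_{it})^T\big].$$

Let $\mathbf D=(D_1,D_2)$ with $D_i>0$. The *rate-distortion function* $R(\mathbf D)$ is the infimum of those $R$ such that, for every $\epsilon>0$, some code has $r\le R+\epsilon$ and $\Gamma_i(\tilde E_i)\le D_i+\epsilon$ for both $i$.

**Definition 3.** A *Gaussian scheme* is a triple $x=(P,Q_1,Q_2)$ of positive semidefinite $k\times k$ matrices. Put

$$K_i=(S_i+P)^{-1},\qquad E_i=(S_i+P+Q_i)^{-1},$$

$$R_i(x)=\frac12\log|I+C_iP|+\frac12\log\frac{|K_1|}{|E_1|}+\frac12\log\frac{|K_2|}{|E_2|}.$$

The scheme is *feasible* if $\Gamma_i(E_i)\le D_i$ for both $i$. Define

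$$R_G(\mathbf D)=\min_{x\text{ feasible}}\max\{R_1(x),R_2(x)\}.\tag{2}$$

The minimum is attained, because large $Q_1,Q_2$ are feasible and

$$R_i(x)\ge\tfrac12\log|I+C_i(P+Q_i)|.\tag{3}$$

**Notation.** Whenever $i$ and $j$ appear together, $\{i,j\}=\{1,2\}$. We write $\langle A,B\rangle=\operatorname{Tr}(AB)$. The positive and negative parts of a symmetric matrix $G$ are $G^\pm\succeq0$, so $G=G^+-G^-$. Noise variables $\mathbf Z,\mathbf Z',\mathbf Z_0,\dots$ are standard Gaussian and independent of everything else. Logarithms are natural.

## III. Lower Bound

### A. Statement of the Bound

The bound is built from a Gaussian scheme that satisfies first-order optimality conditions.

**Definition 4.** Let $\lambda_1,\lambda_2\ge0$ sum to one, and let $A_1,A_2\succeq0$. Given a Gaussian scheme, put

$$N_i=K_iE_iA_i,\qquad G_i=\lambda_iK_i-N_i,\qquad M=G_1+G_2.$$

The scheme is *stationary* with these multipliers if:

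1. for each $i$, the matrices $A_i,E_i,Q_i$ commute, $A_iE_i\preceq I$, and $A_iE_iQ_i=Q_i$;
2. $M\succeq0$ and $MP=0$.

A *mode* of Decoder $i$ is a unit common eigenvector of $A_i,E_i,Q_i$. We write $a,e,\kappa$ for its eigenvalues under $A_i,E_i,K_i$, and put $\rho=ae$. Its eigenvalues under $N_i$ and $G_i$ are then $\rho\kappa$ and $(\lambda_i-\rho)\kappa$. Condition 1 gives

$$0\le\rho\le1,\qquad e\le\kappa,\qquad e=\kappa\ \text{ if }\rho<1.\tag{4}$$

**Definition 5.** A stationary scheme *splits* if there are orthogonal projections with $\Pi_1+\Pi_2=I$ that commute with $K_{\mathbf X},C_1,C_2,P,Q_1,Q_2,A_1,A_2$ and satisfy

$$\Pi_iG_j^-\preceq\lambda_i\Pi_i(K_i-N_i),\qquad i=1,2.\tag{5}$$

**Remark 1.** If some $G_j\succeq0$, the scheme splits with $\Pi_i=I$. If $M=0$, it splits with $\Pi_1=I$, because then $G_2^-=G_1^+$ and $(\lambda_1-\rho)^+\le\lambda_1(1-\rho)$.

**Theorem 1.** *Let $x$ be a stationary scheme that splits. Every code with rate $r$ and finite error matrices $\tilde E_1,\tilde E_2$ satisfies*

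$$r\ \ge\ \sum_{i=1}^2\lambda_iR_i(x)+\frac12\sum_{i=1}^2\langle A_i,E_i-\tilde E_i\rangle.$$

### B. Interpolating the Side Information

Fix the code and the scheme. For $S\succeq S_0$ let $\mathbf Y_S=(S-S_0)^{1/2}\mathbf X+\mathbf Z$, so that $K_{\mathbf X|\mathbf Y_S}=S^{-1}$. Put

$$\mathcal E(S)=\frac1n\sum_{t=1}^nK_{\mathbf X_t|J,\mathbf Y_S^n}.$$

For any $\mathbf Y$ jointly Gaussian with $\mathbf X$, the statistic $\mathbb E[\mathbf X|\mathbf Y]$ is sufficient for $\mathbf X$. Its joint law with $\mathbf X$ is determined by $K_{\mathbf X}$ and $K_{\mathbf X|\mathbf Y}$. So $\mathbf Y_S$ may be replaced by any such $\mathbf Y$ with $K_{\mathbf X|\mathbf Y}=S^{-1}$. In particular, $\mathcal E(S_i)\preceq\tilde E_i$.

We index these observations by $K=(S+P)^{-1}$. This matrix ranges over $0\prec K\preceq K_0$, where $K_0=(S_0+P)^{-1}$. Define

$$\Phi(K)=\frac2nI(\mathbf X^n;J|\mathbf Y_S^n)+\log|I-KP|,\qquad\Theta(K)=K^{-1}\big(K-\mathcal E(S)\big)K^{-1}.$$

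**Lemma 1.** *We have $\mathcal E(S)\succ0$, and the following hold.*

1. *$\Phi$ is differentiable on $0\prec K\prec K_0$, with gradient $\Theta$.*
2. *If $0\prec K'\preceq K\preceq K_0$, then $\Theta(K')\succeq\Theta(K)$.*
3. *If $Pv=0$, then $v^T\Theta(K)v\ge0$.*
4. *If $0\preceq F\prec K\prec K_0$, then $\Phi(K)-\Phi(K-F)\ge-\log|I-F\Theta(K)|$.*

*Proof.* See Appendix A. ∎

We need singular arguments, so we regularize. Fix $0<\epsilon<1$ and a matrix $K_*\succ0$ with $K_*\prec K_1$ and $K_*\prec K_2$. On $\mathcal K=\{K:0\preceq K\preceq K_0\}$ define

$$K^\epsilon=(1-\epsilon)K+\epsilon K_*,\qquad\phi(K)=\Phi(K^\epsilon).$$

The gradient $\nabla\phi(K)=(1-\epsilon)\Theta(K^\epsilon)$ is nonincreasing, and hence bounded on $\mathcal K$. Increments of $\phi$ along segments are therefore integrals of $\nabla\phi$.

**Lemma 2.** *Let all matrices below be positive semidefinite, and let all arguments of $\phi$ lie in $\mathcal K$.*

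1. *If $O\preceq O'$, then $\phi(O+F)-\phi(O)\ge\phi(O'+F)-\phi(O')$.*
2. *Suppose that $N\preceq T$, and that $M'=\lambda_iT+\lambda_jL-N$ satisfies $M'\succeq0$ and $M'P=0$. Then*

$$\lambda_i\phi(O+T)+\lambda_j\phi(O+L)-\phi(O)\ \ge\ \phi(O+T)-\phi(O+T-N).$$

*Proof.* For part 1, integrate $\langle F,\nabla\phi(O+tF)\rangle\ge\langle F,\nabla\phi(O'+tF)\rangle$ over $0\le t\le1$.

For part 2, put

$$\bar\Theta_0=\int_0^1\nabla\phi(O+tT)\,dt,\qquad\bar\Theta_1=\int_0^1\nabla\phi\big(O+tT+(1-t)L\big)\,dt.$$

Monotonicity gives $\bar\Theta_0\succeq\bar\Theta_1$. The left side of the claim equals

$$\langle T,\bar\Theta_0\rangle+\lambda_j\langle L-T,\bar\Theta_1\rangle=\langle N,\bar\Theta_0\rangle+\langle T-N,\bar\Theta_0-\bar\Theta_1\rangle+\langle M',\bar\Theta_1\rangle.$$

The middle term on the right is nonnegative. So is the last, by part 3 of Lemma 1, since the range of $M'$ lies in $\ker P$. Finally, $O+tT\preceq O+T-N+tN$, so

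$$\langle N,\bar\Theta_0\rangle\ge\int_0^1\langle N,\nabla\phi(O+T-N+tN)\rangle\,dt=\phi(O+T)-\phi(O+T-N).\qquad∎$$

### C. Proof of Theorem 1

*Step 1: auxiliary observations.* Define

$$B_i=\Pi_iG_j^-/\lambda_i,\qquad L_j=\Pi_iG_j^+/\lambda_j.$$

By (4), a numerator vanishes whenever its denominator does, and we then take the quotient to be zero. From (4) and (5),

$$B_i+L_j\preceq\Pi_iK_j,\qquad B_i\preceq\Pi_i(K_i-N_i).\tag{6}$$

The following matrices are therefore positive semidefinite:

$$H_i=B_i+L_i,\qquad F_i=\Pi_jK_i-L_i,\qquad O_i=B_i+\Pi_jK_i,\qquad T_i=\Pi_iK_i-B_i.$$

They satisfy $H_i+F_i=O_i$ and $O_i+T_i=K_i$. By (6), we also have $B_j\preceq O_i$ and $\Pi_iN_i\preceq T_i$. Since the projections commute with $K_0$,

$$O_i+L_j\preceq\Pi_iK_j+\Pi_jK_i\preceq K_0.$$

Thus every argument of $\phi$ below lies in $\mathcal K$. Finally,

$$\lambda_iT_i+\lambda_jL_j-\Pi_iN_i=\Pi_i(G_i-G_j^-+G_j^+)=\Pi_iM,$$

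and this matrix satisfies $\Pi_iM\succeq0$ and $\Pi_iMP=0$.

*Step 2: dividing the rate between the decoders.* Write $\delta_i(F)=\phi(K_i)-\phi(K_i-F)$. Part 2 of Lemma 2 gives

$$\lambda_i[\phi(K_i)-\phi(O_i)]+\lambda_j[\phi(O_i+L_j)-\phi(O_i)]\ge\delta_i(\Pi_iN_i).$$

Part 1 gives

$$\begin{aligned}
\phi(H_j)-\phi(B_j)&\ge\phi(O_i+L_j)-\phi(O_i),\\
\phi(O_i)-\phi(H_i)&\ge\delta_i(F_i),\\
\phi(B_j)-\phi(0)&\ge\delta_i(B_j).
\end{aligned}$$

Add these three inequalities to the previous one with weights $\lambda_j,\lambda_i,\lambda_j$. The result is

$$\lambda_i[\phi(K_i)-\phi(H_i)]+\lambda_j[\phi(H_j)-\phi(0)]\ \ge\ \Delta_i:=\delta_i(\Pi_iN_i)+\lambda_i\delta_i(F_i)+\lambda_j\delta_i(B_j).$$

When we sum over $i$, the terms in $H_1$ and $H_2$ cancel:

$$\lambda_1\phi(K_1)+\lambda_2\phi(K_2)-\phi(0)\ge\Delta_1+\Delta_2.\tag{7}$$

The information term in $\Phi$ lies in $[0,2r]$, and $|I-K_iP|=|I+C_iP|^{-1}$. As $\epsilon\to0$, the limit superior of the left side of (7) is therefore at most

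$$2r-\sum_i\lambda_i\log|I+C_iP|.\tag{8}$$

*Step 3: the distortions.* Fix $i$. Choose an orthonormal basis of modes of Decoder $i$ that are also eigenvectors of $\Pi_1$. In this basis $\Pi_iN_i$, $F_i$ and $B_j$ are diagonal. Each lies between $0$ and $K_i$, and

$$\Pi_iN_i+\lambda_iF_i+\lambda_jB_j=N_i.\tag{9}$$

For a basis vector $v$, put $\tilde e=v^T\tilde E_iv>0$ and $y_v=(\kappa-\tilde e)/\kappa^2$. Since $K_i^\epsilon\preceq K_i$ and $\mathcal E(S_i)\preceq\tilde E_i$, we have $v^T\Theta(K_i^\epsilon)v\ge y_v$.

Let $F$ be one of the three matrices, with diagonal entries $f_v$. The matrix $I-(1-\epsilon)F^{1/2}\Theta(K_i^\epsilon)F^{1/2}$ is positive definite, because $\Theta(K)\prec K^{-1}$ and $(1-\epsilon)F\prec K_i^\epsilon$. Part 4 of Lemma 1 and Hadamard's inequality give

$$\liminf_{\epsilon\to0}\delta_i(F)\ge-\sum_v\log(1-f_vy_v).$$

Now collect the terms that one mode $v$ contributes to the resulting bound on $\Delta_i$.

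- Suppose $\rho<1$, so that $e=\kappa$. By (9) and $-\log(1-t)\ge t$, the contribution is at least $\rho\kappa y_v=a(e-\tilde e)$.
- Suppose $\rho=1$. If $\Pi_iv=v$, only $\Pi_iN_i$ contributes, with $f_v=\kappa$. If $\Pi_jv=v$, then (9) forces $f_v=\kappa$ for each of $F_i,B_j$ that has positive weight. In both cases the contribution is $-\log(1-\kappa y_v)=\log(\kappa/\tilde e)$. Since $a=1/e$, this is at least $\log(\kappa/e)+a(e-\tilde e)$.

Summing over the basis gives

$$\liminf_{\epsilon\to0}\Delta_i\ge\log\frac{|K_i|}{|E_i|}+\langle A_i,E_i-\tilde E_i\rangle.$$

Together with (7) and (8), this proves the theorem. ∎

## IV. Optimality Results

**Definition 6.** An instance is *2-decomposable* if, in some orthonormal basis, $K_{\mathbf X}$, $C_1$ and $C_2$ are block diagonal with the same blocks, each of size at most two.

Within a block, the three matrices need not commute and the side information need not be degraded.

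**Theorem 2.** *For a 2-decomposable instance, $R(\mathbf D)=R_G(\mathbf D)$ for all distortion measures in Definition 1 and all $D_1,D_2>0$. The minimum in (2) is attained by a block-diagonal scheme.*

**Corollary 1.** *The conclusion of Theorem 2 holds in each of the following cases.*

1. *The source is bivariate.*
2. *The dimension is arbitrary, $K_{\mathbf X}$ is a multiple of $I$, and $\mathbf Y_i=\Lambda_i\mathbf X+\sigma_i\mathbf Z_i$ for arbitrary orthogonal projections $\Lambda_i$ and constants $\sigma_i>0$.*

*Proof.* The first case is immediate. In the second, $S_i=S_0+\sigma_i^{-2}\Lambda_i$. Any two orthogonal projections are simultaneously block diagonal in some orthonormal basis, with blocks of size at most two. This is Jordan's theorem on principal angles; see [12]. ∎

**Theorem 3.** *Let $k$ and the covariance matrices be arbitrary. Then $R(\mathbf D)=R_G(\mathbf D)$ under any one of the following conditions.*

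- *(a) Both distortion measures are the trace norm, and $D_iI\preceq C_i$ for at least one $i$.*
- *(b) $3D_iI\preceq C_i$ for at least one $i$.*
- *(c) $D_iI\preceq C_i$ for both $i$.*

**Remark 2.** For two spectral norms or two trace norms, case (c) is the optimality statement of [2, Thms. 3 and 4]. For blocks of size one and trace constraints, Theorem 2 is the Gaussian form of [3, Thm. 7].

**Theorem 4.** *Let $k\ge3$, and let the distortion measures be both the trace norm or both the spectral norm. There are a $k$-dimensional instance and a pair $\mathbf D$ with $R(\mathbf D)<R_G(\mathbf D)$.*

Theorems 2 and 3 are proved in the next two sections. Theorem 4 is proved in Appendix B.

## V. Achievable Scheme

A Gaussian scheme specifies a common description $\mathbf W=P^{1/2}\mathbf X+\mathbf Z_0$ and private descriptions $\mathbf U=Q_1^{1/2}\mathbf X+\mathbf Z$ and $\mathbf V=Q_2^{1/2}\mathbf X+\mathbf Z'$. With this choice,

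$$R_i(x)=I(\mathbf X;\mathbf W|\mathbf Y_i)+I(\mathbf X;\mathbf U|\mathbf W,\mathbf Y_1)+I(\mathbf X;\mathbf V|\mathbf W,\mathbf Y_2),$$

and $E_1=K_{\mathbf X|\mathbf W,\mathbf U,\mathbf Y_1}$, $E_2=K_{\mathbf X|\mathbf W,\mathbf V,\mathbf Y_2}$. Conversely, take any jointly Gaussian triple of finite rate that is independent of the side information given $\mathbf X$. Its conditional covariances have this form. So (2) is the Heegard–Berger rate minimized over all Gaussian auxiliaries.

**Proposition 1** ([1]; Gaussian forms in [2, Thm. 5] and [4, Thm. 2]). *For every Gaussian scheme $x$ and every $\epsilon>0$, some code has $r\le\max_iR_i(x)+\epsilon$ and $\tilde E_i\preceq E_i+\epsilon I$. In particular, $R(\mathbf D)\le R_G(\mathbf D)$.*

The version in [4] does not restrict the distortion levels and controls the mean square error of each component. The matrix form follows by appending components $v^T\mathbf X$, for $v$ in a fine finite net of the unit sphere, and decoding by conditional expectation.

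We next describe an optimal scheme.

**Lemma 3.** *Fix a block structure, possibly with a single block, for which $K_{\mathbf X},C_1,C_2$ are block diagonal. Let $x$ minimize $\max_iR_i$ among feasible block-diagonal schemes. Then $x$ is stationary with block-diagonal $A_1,A_2$, and there are $\mu_1,\mu_2\ge0$ such that the following hold.*

1. *$\sum_i\lambda_iR_i(x)=\max_iR_i(x)$.*
2. *$\langle A_i,E\rangle\le\mu_i\Gamma_i(E)$ for all symmetric $E$, and $\langle A_i,E_i\rangle=\mu_i\Gamma_i(E_i)=\mu_iD_i$.*
3. *If two modes of one decoder have $\rho>\rho'$, then $e\ge e'$ and $\kappa\ge\kappa'$.*
4. *If $\Gamma_i$ is the trace norm, then $A_i=\mu_iI$.*

*Proof.* Let $R^*=\max_iR_i(x)$, and let $\mathcal X$ be the cone of block-diagonal schemes. Let $\hat R_i(\cdot)$ and $\hat E_i(\cdot)$ be the affine approximations of $R_i(\cdot)$ and $E_i(\cdot)$ at $x$.

No $x'\in\mathcal X$ satisfies $\hat R_i(x')<R^*$ and $\Gamma_i(\hat E_i(x'))<D_i$ for both $i$. Otherwise a short step from $x$ toward $x'$ would give a feasible scheme of smaller rate. By convex separation [13, Thm. 21.1], there are $\lambda_i,\mu_i\ge0$, not all zero, with

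$$\sum_i2\lambda_i\big(\hat R_i(x')-R^*\big)+\sum_i\mu_i\big(\Gamma_i(\hat E_i(x'))-D_i\big)\ge0\qquad\text{for all }x'\in\mathcal X.\tag{10}$$

Adding $\frac12E_i^{-1}$ to each $Q_i$ halves each $\hat E_i$. Hence $\lambda_1$ and $\lambda_2$ cannot both vanish, and we normalize their sum to one.

At $x'=x$ every term of (10) is nonpositive, hence zero. This proves part 1 and shows that $x$ minimizes the left side of (10). By the sum and chain rules for subgradients, there are $A_i\in\mu_i\,\partial\Gamma_i(E_i)$ such that $x$ minimizes over $\mathcal X$ the affine function

$$\sum_i2\lambda_i\hat R_i(x')+\sum_i\langle A_i,\hat E_i(x')\rangle.\tag{11}$$

These $A_i$ satisfy part 2. Average $A_i$ over conjugation by the matrices that equal $\pm I$ on each block. This makes $A_i$ block diagonal, preserves part 2, and leaves (11) unchanged.

By part 2, the function $\langle A_i,OE_iO^T\rangle$ of an orthogonal matrix $O$ is largest at $O=I$. Differentiating shows that $A_i$ and $E_i$ commute. Exchanging two orthogonal common eigenvectors shows that their eigenvalues satisfy

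$$(a-a')(e-e')\ge0.\tag{12}$$

If a common unit eigenvector $v$ had $a<0$, then $E_i-e\,vv^T$ would violate part 2. So $A_i\succeq0$. For the trace norm, part 2 gives $A_i\preceq\mu_iI$ and $\langle\mu_iI-A_i,E_i\rangle=0$. Since $E_i\succ0$, part 4 follows.

The gradients of (11) with respect to $Q_i$ and $P$ are the block-diagonal matrices

$$\Psi_i=E_i(I-A_iE_i)\qquad\text{and}\qquad\sum_i(\lambda_iK_i-K_i+\Psi_i).$$

Since $x$ minimizes (11) on a cone, each gradient is positive semidefinite and annihilates the corresponding component of $x$. Thus $A_iE_i\preceq I$ and $A_iE_iQ_i=Q_i$.

On $\ker(I-A_iE_i)$ we have $a=1/e$, so (12) forces $A_i$ and $E_i$ to act there as scalars. This kernel contains the range of $Q_i$, so $Q_i$ commutes with both. Now (4) holds, and it gives $K_i-\Psi_i=N_i$ mode by mode. The gradient with respect to $P$ is therefore $M$, and $x$ is stationary.

Finally, if $\rho>\rho'$, then (12) gives $e\ge e'$. Since $\rho'<1$, we get $\kappa\ge e\ge e'=\kappa'$. ∎

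## VI. Converse Results

Suppose that the scheme $x$ of Lemma 3 splits. Any code with $\Gamma_i(\tilde E_i)\le D_i+\epsilon$ has $\langle A_i,E_i-\tilde E_i\rangle\ge-\mu_i\epsilon$. Theorem 1 then gives

$$R(\mathbf D)\ge\max_iR_i(x)\ge R_G(\mathbf D),$$

and Proposition 1 turns both inequalities into equalities. It remains to show that $x$ splits.

### A. Converse for 2-Decomposable Instances

Apply Lemma 3 with the blocks of Definition 6.

**Lemma 4.** *On each block, $G_j^-\preceq\lambda_i(K_i-N_i)$ holds for at least one $i$.*

*Proof.* Restrict all matrices to the block. The claim is clear if $G_1\succeq0$ or $G_2\succeq0$. Otherwise each $G_i$ has a negative eigenvalue. Because $G_1+G_2\succeq0$, each also has a positive one. So the block has size two, both $\lambda_i$ are positive, and

$$G_i=s_i(I-\Lambda_i)-q_i\Lambda_i$$

for some $s_i,q_i>0$ and rank-one orthogonal projections $\Lambda_i$.

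The two eigendirections of $G_i$ are modes, and the negative one has the larger $\rho$. Let $\kappa_i$ and $\kappa_i'$ be the eigenvalues of $K_i$ in the negative and positive directions. Part 3 of Lemma 3 gives

$$s_i\le\lambda_i\kappa_i'\le\lambda_i\kappa_i.\tag{13}$$

By symmetry we may assume $\kappa_1\ge\kappa_2$. We prove the claim for $i=1$.

Put $t_i=(s_i+q_i)/(s_1+s_2)$. The inequality $G_1+G_2\succeq0$ reads $t_1\Lambda_1+t_2\Lambda_2\preceq I$. Hence $0<t_i\le1$ and

$$I-\Lambda_1\succeq t_2\Lambda_2-(1-t_1)\Lambda_1.$$

Also $q_i=t_is_j-(1-t_i)s_i$. Using $K_1-N_1=\lambda_2K_1+G_1$ and (13), we obtain

$$\begin{aligned}
\lambda_1(K_1-N_1)&\succeq\lambda_1(\lambda_2\kappa_1-q_1)\Lambda_1+s_1(I-\Lambda_1)\\
&\succeq\big[\lambda_1\lambda_2\kappa_1-t_1\lambda_1s_2-(1-t_1)\lambda_2s_1\big]\Lambda_1+t_2s_1\Lambda_2.
\end{aligned}$$

By (13) and $\kappa_1\ge\kappa_2$, both $\lambda_1s_2$ and $\lambda_2s_1$ are at most $\lambda_1\lambda_2\kappa_1$. The bracket is therefore nonnegative. Since $t_2s_1\ge q_2$, the last expression dominates $q_2\Lambda_2=G_2^-$. ∎

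Assign each block to an index $i$ supplied by Lemma 4, and let $\Pi_i$ project onto the blocks assigned to $i$. These projections commute with every block-diagonal matrix and satisfy (5). This proves Theorem 2. ∎

### B. Converse in Arbitrary Dimension

We now prove Theorem 3. By Theorem 2 we may assume $k\ge2$.

In case (c) we may also assume $D_iI\prec C_i$ for both $i$. Indeed, $R$ is finite and convex on the open quadrant, hence continuous. The strict case then gives $R_G(\mathbf D)\le R_G(t\mathbf D)=R(t\mathbf D)\to R(\mathbf D)$ as $t\uparrow1$.

Apply Lemma 3 with a single block, and suppose that $x$ does not split. By Remark 1, $M\ne0$, so $P$ is singular. By the same remark, each $G_i$ has a negative eigenvalue, so $0<\lambda_i<1$. We derive a contradiction.

*Step 1: a decoder with small distortion.* Suppose that $\lambda_{\max}(E_i)<\lambda_{\min}(C_i)$. Testing $K_i^{-1}=S_i+P$ on a vector in $\ker P$ gives $\lambda_{\max}(K_i)\ge\lambda_{\min}(C_i)$.

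Let $y$ be a mode of Decoder $i$ with $\kappa(y)=\lambda_{\max}(K_i)$. Then $e(y)<\kappa(y)$, so $\rho(y)=1$ and $y^TG_iy=-\lambda_j\kappa(y)$. Since $M\succeq0$, some mode $w$ of Decoder $j$ satisfies

$$\big(\lambda_j-\rho(w)\big)\kappa(w)\ge\lambda_j\kappa(y).\tag{14}$$

It follows that $\rho(w)<\lambda_j$ and

$$e(w)=\kappa(w)\ge\kappa(y)\ge\lambda_{\min}(C_i).\tag{15}$$

In particular, $\lambda_{\max}(E_j)>\lambda_{\max}(E_i)$. In case (c) this would hold for both $i$, which is impossible.

In cases (a) and (b), label the decoders so that the hypothesis holds for $i=1$. Rescale the source so that $\lambda_{\min}(C_1)=1$, and hence $S_1\preceq I$. Then $\operatorname{Tr}E_1\le1$ in case (a), and $E_1\preceq I/3$ in case (b). In both cases Step 1 applies with $i=1$.

*Step 2: a mode of Decoder 2.* Let $v$ be a mode of Decoder 2 with the largest $\rho$. Write $\rho(v)=\lambda_2+c$, where $c>0$. Then $G_2\succeq-cK_2$. Part 3 of Lemma 3 and (15) give $\kappa(v)\ge\kappa(w)\ge1$.

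In case (a) more is true. Here $A_2=\mu_2I$ with $\mu_2>0$, so (14) and (15) give

$$\lambda_2\le\big(\lambda_2-\mu_2e(w)\big)e(w)\le\frac{\lambda_2^2}{4\mu_2}.$$

Therefore $\kappa(v)\ge e(v)=\rho(v)/\mu_2>\lambda_2/\mu_2\ge4$.

Put $s=1+1/\kappa(v)$. Thus $s<5/4$ in case (a), and $s\le2$ in case (b). Since $P\preceq K_2^{-1}$, we have $v^TK_1^{-1}v\le s$, and so $v^TK_1v\ge1/s$.

Let $\Psi=K_1-N_1\succeq0$, so that $M=\Psi-\lambda_2K_1+G_2$. The inequality $v^TMv\ge0$ yields

$$v^T\Psi v\ge\lambda_2v^TK_1v+c\,\kappa(v)\ge\frac{\lambda_2+c}{s}.\tag{16}$$

*Step 3: an upper bound on $\Psi$.* We have $P^{1/2}MP^{1/2}=0$ and $P^{1/2}K_iP^{1/2}\prec I$. Hence

$$P^{1/2}\Psi P^{1/2}\preceq P^{1/2}(\lambda_2K_1+cK_2)P^{1/2}\prec(\lambda_2+c)I.$$

Let $z$ be a mode of Decoder 1 on which $\Psi$ has an eigenvalue $\psi>0$. Then $\rho(z)<1$, so $\kappa(z)=e(z)$ and $z^TPz\ge1/e(z)-1$. Since $\psi zz^T\preceq\Psi$, the last display gives

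$$\psi\,\big(1/e(z)-1\big)<\lambda_2+c.\tag{17}$$

In case (b), $e(z)\le1/3$. So $\Psi\prec\frac12(\lambda_2+c)I$, which contradicts (16) because $s\le2$.

In case (a), $\rho(y)=1>\rho(z)$ gives $e(z)\le e(y)$. Also $e(z)+e(y)\le\operatorname{Tr}E_1\le1$, so $e(z)\le1/2$. By (17),

$$\psi<\lambda_2+c\le\frac{\lambda_2+c}{2\kappa(z)}.$$

Thus $\Psi\preceq\frac12(\lambda_2+c)K_1^{-1}$, and so $v^T\Psi v\le\frac12(\lambda_2+c)s$. Together with (16), this gives $s^2\ge2$, contradicting $s<5/4$. ∎

## VII. Concluding Remarks

We first compare Theorem 1 with the two strongest bounds of [2]. Let $\mathbf Y$ satisfy the Markov chain $\mathbf X\leftrightarrow\mathbf Y\leftrightarrow(\mathbf Y_1,\mathbf Y_2)$. Let $(\mathbf W,\mathbf U,\mathbf V)$ be independent of $(\mathbf Y,\mathbf Y_1,\mathbf Y_2)$ given $\mathbf X$, with $K_{\mathbf X|\mathbf W,\mathbf U,\mathbf Y_1}$ and $K_{\mathbf X|\mathbf W,\mathbf V,\mathbf Y_2}$ meeting the distortion constraints. Put

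$$\begin{aligned}
R_{lo1}&=I(\mathbf X;\mathbf W,\mathbf U|\mathbf Y_1)+I(\mathbf X;\mathbf V|\mathbf W,\mathbf U,\mathbf Y),\\
R_{lo2}&=I(\mathbf X;\mathbf W,\mathbf V|\mathbf Y_2)+I(\mathbf X;\mathbf U|\mathbf W,\mathbf V,\mathbf Y).
\end{aligned}$$

The Minimax bound is $\sup_{\mathbf Y}\inf_{\mathbf W,\mathbf U,\mathbf V}\max_iR_{loi}$. The Maximin bound is $\max_i\sup_{\mathbf Y}\inf_{\mathbf W,\mathbf U,\mathbf V}R_{loi}$, with $\mathbf Y$ restricted to be jointly Gaussian. By the Markov conditions, replacing $\mathbf Y$ by $\mathbf Y_1$ or $\mathbf Y_2$ in either expression cannot decrease it.

**Proposition 2.** *For some bivariate instance with trace constraints, the Minimax bound is strictly smaller than $R(\mathbf D)$.*

*Proof.* Take

$$C_1=\begin{pmatrix}2&0\\0&1\end{pmatrix},\qquad C_2=6\begin{pmatrix}1&1\\1&1\end{pmatrix}+\delta\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad\delta=10^{-3}.$$

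Let $\mathbf W$ be constant, and define the scalars

$$V=\sqrt\epsilon\,\big(\tfrac32X_1-X_2\big)+Z,\qquad V'=\sqrt{\epsilon/12}\,(X_1+2X_2)+Z'.$$

Put $U=\frac12V+\frac{\sqrt3}2V'$ and $U'=\frac{\sqrt3}2V-\frac12V'$. These equal $\sqrt\epsilon X_1$ and $\sqrt{4\epsilon/3}\,(X_1-X_2)$ plus independent standard noises. The pairs $(U,V)$, $(U,U')$ and $(V,V')$ determine one another.

Set $D_1=\operatorname{Tr}K_{\mathbf X|U,\mathbf Y_1}$ and $D_2=\operatorname{Tr}K_{\mathbf X|V,\mathbf Y_2}$. For every admissible $\mathbf Y$,

$$\begin{aligned}
2R_{lo1}&\le2I(\mathbf X;U|\mathbf Y_1)+2I(\mathbf X;U'|\mathbf Y_2)\le\big(2+\tfrac{16}3\delta\big)\epsilon,\\
2R_{lo2}&\le2I(\mathbf X;V|\mathbf Y_2)+2I(\mathbf X;V'|\mathbf Y_1)\le\big(\tfrac32+\tfrac{25}4\delta+\tfrac12\big)\epsilon.
\end{aligned}$$

So twice the Minimax bound is at most $2.01\epsilon$.

Now take $x=0$, $(\lambda_1,\lambda_2)=(0.9,0.1)$, $A_1=I/2$ and $A_2=I/360$. Then $G_1=\operatorname{diag}(-0.2,0.4)$, and $G_2$ dominates the matrix with all entries $0.4$. Hence $M\succeq0$, and $x$ is stationary. It splits by Remark 1.

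We have $\operatorname{Tr}C_1-D_1=4\epsilon-O(\epsilon^2)$ and $\operatorname{Tr}C_2-D_2\ge18\epsilon-O(\epsilon^2)$. Theorem 1 gives $2R(\mathbf D)\ge2.05\epsilon-O(\epsilon^2)$. The claim follows for small $\epsilon$. ∎

The next statement is Conjecture 1 of [2].

**Proposition 3.** *For some trace instance satisfying (1), the Maximin bound is strictly smaller than the Minimax bound.*

*Proof.* Choose points $(\alpha,\beta)$ and $(\alpha',\beta')$ on the circle $\alpha^2+\beta^2=\alpha+\beta$. Take them close to, but different from, $(1,1)$, and with $\alpha+\beta\ne\alpha'+\beta'$. Put

$$K_1=\operatorname{diag}(\alpha,\beta,\alpha',\beta'),\qquad K_2=\operatorname{diag}(\beta,\alpha,\beta',\alpha').$$

Let $x=(0.9I,0,0)$, $S_i=K_i^{-1}-0.9I$ and $D_i=\operatorname{Tr}K_i$. Then $C_i$ is close to $10I$ and $D_i$ is close to $4$, so (1) holds.

With $\lambda_i=1/2$ and $A_i=I/2$, the scheme is stationary and $M=0$. Hence $R(\mathbf D)=R_1(x)=R_2(x)$. Under (1), the Minimax bound for trace constraints equals $R(\mathbf D)$ [2, Sec. VI-B].

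An identity $K_1=\nu_1K_1^2+\nu_2K_2^2$ would imply $(\nu_1-\nu_2)(\alpha+\beta)=1=(\nu_1-\nu_2)(\alpha'+\beta')$, which is impossible. So some diagonal $\Xi$ is orthogonal to $K_1^2$ and $K_2^2$ and has $\langle K_1,\Xi\rangle<0$. Add a small positive multiple of $I$ to $\Xi$. Moving $P$ in the resulting direction lowers $R_1$ and both distortions. Thus some feasible scheme has $R_1<R(\mathbf D)$, and by symmetry another has $R_2<R(\mathbf D)$.

The descriptions of Section V have independent noises, so they satisfy $R_{loi}\le R_i$ for every $\mathbf Y$. The Maximin bound is therefore below $R(\mathbf D)$. ∎

Several questions remain open here. We do not determine $R(\mathbf D)$ for general instances with $k\ge3$ when both distortions are large. Theorem 4 shows that (2) is not always the answer there, but not whether time sharing closes the gap. We also do not know whether the factor 3 in Theorem 3(b) can be removed. Finally, componentwise constraints as in [2, Thm. 2] are not unitarily invariant, so Theorems 2 and 3 do not cover them.

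## Appendix A: Proof of Lemma 1

The message takes finitely many values, and $\mathbf X^n$ has a density given $\mathbf Y_S^n$. So $\mathbf X^n$ has a density given $(J,\mathbf Y_S^n)$, and $0\prec\mathcal E(S)\preceq S^{-1}$.

*Part 1.* We use the following formula from [6]. If a real random vector $\mathbf T$ has finite moments, then $I(\mathbf T;H\mathbf T+\mathbf Z)$ is differentiable in $H$, with gradient $HK_{\mathbf T|H\mathbf T+\mathbf Z}$.

Apply it to $\mathbf X^n$ conditioned on each value of $J$, with $H=I_n\otimes(S-S_0)^{1/2}$. For $S\succ S_0$, it shows that the gradient of $\frac2nI(\mathbf X^n;\mathbf Y_S^n|J)$ with respect to $S$ is $\mathcal E(S)$. By the chain rule,

$$I(\mathbf X^n;J|\mathbf Y_S^n)=H(J)-\frac n2\log\frac{|S|}{|S_0|}+I(\mathbf X^n;\mathbf Y_S^n|J).$$

Since $|I-KP|=|K||S|$, we obtain

$$\Phi(K)=\text{const}+\log|K|+\frac2nI(\mathbf X^n;\mathbf Y_S^n|J).\tag{18}$$

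Part 1 follows from $dS=-K^{-1}(dK)K^{-1}$.

*Variance drop.* For $\Sigma\succeq0$ we claim that

$$\mathcal E(S+\Sigma)\preceq\big(\mathcal E(S)^{-1}+\Sigma\big)^{-1}.\tag{19}$$

Replace $\mathbf Y_{S+\Sigma}$ by the pair $(\mathbf Y_S,\Sigma^{1/2}\mathbf X+\mathbf Z')$. Let $\mathbf e_t=\mathbf X_t-\mathbb E[\mathbf X_t|J,\mathbf Y_S^n]$. An estimator that sees $J$ and the pair can form $\Sigma^{1/2}\mathbf e_t+\mathbf Z_t'$. At every $t$, apply to this vector the best linear estimator for an input of covariance $\mathcal E(S)$. The time-averaged error covariance is the right side of (19), and the conditional mean does at least as well.

*Parts 2 and 3.* Put $\Upsilon(K)=\mathcal E(S)^{-1}-K^{-1}$. By (19), $\Upsilon$ is nonincreasing in $K$. Completing the square gives

$$v^T\Theta(K)v=\min_y\big\{(v-y)^TK^{-1}(v-y)+y^T\Upsilon(K)y\big\}.$$

Both terms in braces are nonincreasing in $K$, which proves part 2.

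Next, $\mathcal E(S)\preceq S^{-1}$ gives $\Upsilon(K)\succeq-P$. If $Pv=0$, then $y^TPy=(v-y)^TP(v-y)$. The expression in braces is then at least $(v-y)^TS(v-y)\ge0$, which proves part 3.

*Part 4.* Put $\Sigma=(K-F)^{-1}-K^{-1}$. By (18) and (19),

$$\begin{aligned}
\Phi(K)-\Phi(K-F)&=\log\frac{|K|}{|K-F|}-\int_0^1\langle\Sigma,\mathcal E(S+t\Sigma)\rangle\,dt\\
&\ge\log\frac{|K|}{|K-F|}-\log|I+\Sigma\,\mathcal E(S)|.
\end{aligned}$$

Since $\Sigma=(K-F)^{-1}FK^{-1}$, we have

$$I+\Sigma\,\mathcal E(S)=(K-F)^{-1}\big(I-F\Theta(K)\big)K.$$

Taking determinants completes the proof. ∎

## Appendix B: Proof of Theorem 4

We work near zero rate. There the distortion levels determine the best Gaussian scheme to first order, and time sharing gains at second order.

**Lemma 5.** *Suppose that $\Gamma_i$ is smooth near $C_i$. Let $\lambda_i,\mu_i>0$ with $\lambda_1+\lambda_2=1$, and put*

$$A_i=\mu_i\nabla\Gamma_i(C_i),\qquad N_i=C_iA_iC_i,\qquad G_i=\lambda_iC_i-N_i,\qquad M=G_1+G_2.$$

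*For symmetric $\Xi$ define*

$$h(\Xi)=\sum_i\frac{\operatorname{Tr}(N_i\Xi N_i\Xi)-\operatorname{Tr}(G_i\Xi G_i\Xi)}{2\lambda_i}.$$

*Assume that $N_i\prec C_i$, that $M\succeq0$, and that the following hold.*

1. *The restrictions of $C_1,C_2,N_2$ to $\ker M$ span all quadratic forms on $\ker M$.*
2. *$C_1-C_2$ is indefinite on $\ker M$.*
3. *$h(\Xi)<0$ for some symmetric $\Xi$ with $M\Xi=0$.*

*Then $R(\mathbf D)<R_G(\mathbf D)$ for some $\mathbf D$.*

*Proof.* Let $\mathcal S$ be the space of symmetric matrices annihilated by $M$. By assumption 2, some $P_0\in\mathcal S$ is positive definite on $\ker M$ and has $\langle C_1-C_2,P_0\rangle=0$. Scale $\Xi$ so that $P_0\pm\Xi$ are also positive definite on $\ker M$.

For small $\epsilon>0$, consider the schemes

$$x^\pm=\big(\epsilon(P_0\pm\Xi)+\epsilon^2P',\,0,\,0\big).$$

Let $\bar R_i$ and $\bar E_i$ be the averages of $R_i$ and $E_i$ over the two signs. By assumption 2, we can choose $P'\in\mathcal S$, independent of $\epsilon$, so that $\bar R_1-\bar R_2=O(\epsilon^3)$.

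Put $\bar R=\max_i\bar R_i$ and $D_i=\Gamma_i(\bar E_i)$. Apply Proposition 1 to pairs of source vectors, with $x^+$ on the first vector and $x^-$ on the second. This gives $R(\mathbf D)\le\bar R$.

Suppose that, along a sequence $\epsilon\to0$, some feasible scheme $x=(P,Q_1,Q_2)$ has $\max_iR_i(x)\le\bar R$. By (3), $x=O(\epsilon)$. Define

$$\mathcal L(x)=\sum_i2\lambda_iR_i(x)+\sum_i\langle A_i,E_i(x)-C_i\rangle.$$

Substituting $G_i=\lambda_iC_i-N_i$ in the definition of $h$ shows that

$$h(P)=\sum_i\Big[\operatorname{Tr}(N_iPC_iP)-\frac{\lambda_i}2\operatorname{Tr}(C_iPC_iP)\Big].$$

Taylor expansion therefore gives $\mathcal L(P,0,0)=\langle M,P\rangle+h(P)+O(\|P\|^3)$. The gradient of $\mathcal L$ with respect to $Q_i$ at the origin is $C_i-N_i\succ0$. So for some $c>0$ and all small $x$,

$$\mathcal L(x)\ge\mathcal L(P,0,0)+c\operatorname{Tr}(Q_1+Q_2).$$

Let $\beta_i$ be the quadratic term in the Taylor expansion of $\mu_i\Gamma_i$ at $C_i$. Let

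$$\sigma=\sum_i2\lambda_i\big(\bar R-R_i(x)\big)+\sum_i\mu_i\big(D_i-\Gamma_i(E_i(x))\big),$$

which is a sum of four nonnegative terms. Inserting the expansions for $x$ and $x^\pm$ gives

$$\begin{aligned}
&\sigma+\langle M,P\rangle+c\operatorname{Tr}(Q_1+Q_2)+h(P)+\sum_i\beta_i\big(E_i(x)-C_i\big)\\
&\qquad\le\epsilon^2\big[h(P_0)+h(\Xi)\big]+\sum_i\beta_i(\bar E_i-C_i)+O(\epsilon^3).
\end{aligned}\tag{20}$$

The first three terms of (20) are nonnegative, and all the others are $O(\epsilon^2)$. So the first three are $O(\epsilon^2)$ as well. Along a subsequence, therefore, $x/\epsilon\to(P_1,0,0)$ with $P_1\in\mathcal S$.

Each term of $\sigma$ is $O(\epsilon^2)$. Comparing first-order terms shows that $P_1-P_0$ is orthogonal to $C_1$, $C_2$ and $N_2$. By assumption 1, $P_1=P_0$.

Now drop the first three terms of (20), divide by $\epsilon^2$, and pass to the limit. The $\beta_i$ terms cancel, leaving $h(P_0)\le h(P_0)+h(\Xi)$. This contradicts assumption 3. Hence $R_G(\mathbf D)>\bar R$ for all small $\epsilon$. ∎

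*Construction for $k=3$.* Let $\delta,\eta>0$ be small. Put $\lambda_2=\mu_2=\eta$ and $\lambda_1=1-\eta$. Choose $C_2$ as below, so that $N_2=\eta\bar N$.

| Norm | $C_2$ | $\bar N$ |
|---|---|---|
| trace | $\operatorname{diag}(0.1,\,1.8,\,\delta)$ | $\operatorname{diag}(0.01,\,3.24,\,\delta^2)$ |
| spectral | $\operatorname{diag}(0.09,\,1.8,\,\delta)$ | $\operatorname{diag}(0,\,3.24,\,0)$ |

In both cases $G_2=\eta g$, where $g=C_2-\bar N$ equals $\operatorname{diag}(0.09,-1.44,0)$ at $\delta=0$. Put

$$u=(9,2,1)^T,\qquad q=0.01,\qquad m=(g-qI)u,\qquad\Omega=\frac{mm^T}{u^Tm}-g.$$

Then $\Omega u=-qu$. At $\delta=0$ we have $m=(0.72,-2.9,-0.01)^T$ and $u^Tm=0.67$, and the quadratic form of $\Omega$ is

$$(m^Tz)^2/0.67-0.09z_1^2+1.44z_2^2.$$

The linear forms $m^Tz$, $z_1$, $z_2$ are independent. So, for small $\delta$, $\Omega$ has two positive eigenvalues and one negative eigenvalue. If $\Lambda$ is the orthogonal projection onto $u$, then $\Omega=\Omega^+-q\Lambda$, and $\Omega^+$ is positive definite on $u^\perp$.

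Put $\mu_1=\lambda_1+\eta q<1$ and $C_1=\Lambda+C'$, where $C'$ is chosen as follows.

- For the spectral norm, $C'=\eta\Omega^+/\lambda_1$.
- For the trace norm, $C'=\big[\lambda_1I-(\lambda_1^2I-4\mu_1\eta\Omega^+)^{1/2}\big]/(2\mu_1)$, which solves $\lambda_1C'-\mu_1C'^2=\eta\Omega^+$.

In both cases $C'=O(\eta)$, $C'u=0$, and $C'$ is positive definite on $u^\perp$. It follows that

$$N_1=\mu_1\Lambda+O(\eta^2),\qquad G_1=\eta\Omega,\qquad M=\eta\,\frac{mm^T}{u^Tm}\succeq0.$$

For small $\delta$ and $\eta$, each $C_i$ is positive definite with a simple largest eigenvalue, so $\Gamma_i$ is smooth near it. Also $N_i\prec C_i$. To obtain an instance, take any $K_{\mathbf X}$ that dominates $C_1$ and $C_2$, and let $\mathbf Y_i=\mathbf Y_{S_i}$.

*Assumptions 1 and 2.* Here $\ker M=m^\perp$. With $\bar N$ in place of $N_2$, both are open conditions, so it suffices to check them on $m^\perp$ at $\delta=\eta=0$. There $C_1=\Lambda$. The entries $z_1,z_2$ are coordinates on $m^\perp$, and $u^Tz=81z_1-288z_2$.

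The forms $C_2$ and $\bar N$ span $z_1^2$ and $z_2^2$, while $\Lambda$ has a nonzero cross term. This gives assumption 1.

For assumption 2, let

$$\xi=(u\times gu)/0.09,\qquad\zeta=(1,0,-m_1/m_3)^T.$$

Both vectors lie in $m^\perp$, and $\xi\perp u$. At $\delta=0$ they are $\xi=(32,9,-306)^T$ and $\zeta=(1,0,72)^T$. The form $\Lambda-C_2$ is negative at $\xi$. It is positive at $\zeta$, since $81^2/86>0.1$.

*Assumption 3.* Take $\Xi=\xi\zeta^T+\zeta\xi^T$. Then $M\Xi=0$ and $\Lambda\Xi\Lambda=0$. So the term $i=1$ in $h(\Xi)$ is $O(\eta^2)$, and

$$h(\Xi)=\frac\eta2\big[\operatorname{Tr}(\bar N\Xi\bar N\Xi)-\operatorname{Tr}(g\Xi g\Xi)\big]+O(\eta^2).$$

At $\delta=0$, only the entries $\Xi_{11}=64$, $\Xi_{12}=9$ and $\Xi_{22}=0$ matter. We find

$$\operatorname{Tr}(g\Xi g\Xi)=64^2(0.09)^2-2\cdot9^2(0.09)(1.44)=12.1824.$$

The other trace is $0$ for the spectral norm. For the trace norm it is

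$$64^2(0.01)^2+2\cdot9^2(0.01)(3.24)=5.6584.$$

Hence $h(\Xi)<0$ for small $\delta$ and $\eta$, and Lemma 5 proves the theorem for $k=3$.

*Higher dimensions.* For $k>3$, append a block $\delta'I$ to both $C_1$ and $C_2$. If $\delta'>0$ is small, then $N_i\prec C_i$ still holds and $M$ is positive definite on the new block. So $\ker M$ is unchanged, and all assumptions of Lemma 5 remain valid. ∎
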